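\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\rmk}{\medskip\noindent\textbf{Remark:} }

\title{A Short Proof and a Sharp Correction of the Privacy Leakage Bound in Trustworthy Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Protection mechanisms in federated learning distort the model information that clients release. The main theorem of Zhang, Kang, Fan, Chen and Yang bounds the resulting \textit{Bayesian privacy leakage} by a two-branch function of the distortion. Its proof rests on the metric property of the square root of the Jensen--Shannon divergence and on a separate contraction lemma. We give a half-page argument that uses neither and yields a stronger estimate than the two combined. The theorem cannot be proved at its stated strength, because it is false: it fails for a two-point parameter and for Gaussian randomization. Our estimate (1) proves the second branch in full and (2) proves the first branch, and the maximum of the two branches, at every ratio of weighted distortion to unprotected leakage at which they are valid. We give counterexamples at all other ratios.
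\end{abstract}

\section{Introduction}

A client in federated learning keeps its data but releases model information, from which the server may infer that data. The client therefore distorts the information first, and needs to know how the distortion affects privacy. Zhang, Kang, Fan, Chen and Yang~\cite{meta} build a framework for tuning protection mechanisms on an upper bound that addresses this question.

Let $\epsilon$ be the privacy leakage with protection, $a$ the leakage without protection, and $x$ the total variation distortion multiplied by a constant $C_2$ (see Section~\ref{sec:prelim}). Theorem~4.1 of~\cite{meta} asserts, for each client and for the whole system, that
\begin{align}
\epsilon&\le\max\{2a-x,\;3x-a\},\label{eq:max}\\
\epsilon&\le 2a-x\qquad\text{if }x\le a,\label{eq:first}\\
\epsilon&\le 3x-a\qquad\text{if }x\ge a.\label{eq:second}
\end{align}
The proof combines the Jensen--Shannon triangle inequality~\cite{endres} with a lemma from~\cite{nfl} to obtain $\epsilon\le a+x$. It then uses $a+x\le 2a-x$ for $x\le a$ \cite[Theorem~E.2, Case~1]{meta}. That step is valid only for $x\le a/2$.

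We show that no other argument can close the gap, since \eqref{eq:max} and \eqref{eq:first} are false in general. Accordingly, we do not prove the theorem as printed. We give a simpler proof of its valid part and determine that part exactly in terms of $x/a$ (Table~\ref{tab:summary}). Our contributions are the following.
\begin{itemize}
\item We prove $|\epsilon-a|\le x/\sqrt2$ from the definitions (Theorem~\ref{thm:main}). The proof needs one second derivative and the triangle inequality in $L^2$.
\item We deduce \eqref{eq:second} in full, \eqref{eq:max} and \eqref{eq:first} on the ranges in Table~\ref{tab:summary}, and a corrected two-branch bound that always holds (Theorem~\ref{thm:branches}).
\item We show that these ranges and the constant $1/\sqrt2$ are optimal (Theorem~\ref{thm:sharp}), and that the printed bound also fails for the Gaussian mechanism studied in~\cite{meta} (Theorem~\ref{thm:gauss}).
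\end{itemize}

\begin{table}[ht]
\centering
\caption{Status of Theorem~4.1 of~\cite{meta}. Here $\alpha=2-\sqrt2\approx0.586$ and $\beta=4/(6-\sqrt2)\approx0.872$.}
\label{tab:summary}
\smallskip
\begin{tabular}{lll}
\toprule
Assertion & Proved when & Counterexample at every ratio\\
\midrule
Maximum \eqref{eq:max} & $x\le\alpha a$ or $x\ge\beta a$ & $\alpha<x/a<\beta$\\
First branch \eqref{eq:first} & $x\le\alpha a$ & $\alpha<x/a\le1$\\
Second branch \eqref{eq:second} & $x\ge\beta a$ (more than claimed) & none\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

We review the earlier bounds and then the sources of the ideas in our proof.

\subsection{Bounds for Bayesian Privacy Leakage}

Zhang, Gu, Fan, Chen and Yang~\cite{nfl} introduced this measurement of leakage. In the notation of Section~\ref{sec:prelim}, they proved
\[
\sqrt{\JS(F_k^{\cA}\|F_k^{\cO})}\le C_2\cdot\TV(P_k^{\cO}\|P_k^{\cS}),
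\]
which is quoted as Lemma~E.1 in~\cite{meta}. Endres and Schindelin~\cite{endres} proved that $\sqrt{\JS}$ is a metric. Together these results give $|\epsilon-a|\le x$, the closest earlier estimate to ours. A bound of the form \eqref{eq:first} is also stated by Zhang, Chen and Yang~\cite{near}. We know of no other proof of the bound in~\cite{meta}, and of no earlier correction.

\subsection{Contraction Inequalities and Square Roots}

Duchi, Jordan and Wainwright~\cite{djw} bounded the Kullback--Leibler divergence between two output distributions of a locally private channel by a multiple of the squared total variation distance between the inputs. Recent results of this kind appear in~\cite{grosse,nuradha}. Such bounds compare two outputs with each other, so a further step is needed to compare their distances from a prior.

The ingredients of our proof are classical. The pointwise estimate \eqref{eq:pointwise} is of the kind used in~\cite{djw,nfl}. Passing from a scalar inequality to divergences through an $L^2$ norm is also how~\cite{endres} proceeds. Bounding the slope of a square root by a second derivative is Glaeser's inequality~\cite{glaeser}, and we prove the case we need in one line. Our observation is that both leakages are measured from the \textit{same} prior, so this one-variable bound can replace the metric theorem.

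\section{Preliminaries}\label{sec:prelim}

We use the setting of~\cite{meta}, with $K$ clients, where client $k$ holds private data $D_k$.

\subsection{Notations}

Logarithms are natural. For distributions $P$ and $Q$, put $\TV(P\|Q)=\sup_A|P(A)-Q(A)|$ and
\[
\JS(P\|Q)=\tfrac12\KL\big(P\,\|\,\tfrac{P+Q}2\big)+\tfrac12\KL\big(Q\,\|\,\tfrac{P+Q}2\big).
\]
The model information of client $k$ lies in a set $\mathcal W_k$. It has distribution $P_k^{\cO}$ before protection and $P_k^{\cS}$ after protection.

\subsection{Threat Model}

The attacker has a prior $F_k^{\cB}$ on $D_k$ with positive density $f_{D_k}$. For each observation $w\in\mathcal W_k$ it has a posterior density $f_{D_k|W_k}(\cdot|w)$. Its averaged beliefs $F_k^{\cA}$ and $F_k^{\cO}$, with and without protection, have the respective densities
\[
\int_{\mathcal W_k} f_{D_k|W_k}(d|w)\,\mathrm dP_k^{\cS}(w)
\qquad\text{and}\qquad
\int_{\mathcal W_k} f_{D_k|W_k}(d|w)\,\mathrm dP_k^{\cO}(w).
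\]
The maximum privacy leakage $\xi$, taken to be finite, and the constant $C_2$ are
\[
\xi=\sup_{k,w,d}\left|\log\frac{f_{D_k|W_k}(d|w)}{f_{D_k}(d)}\right|,
\qquad C_2=\tfrac12(e^{2\xi}-1).
\]

\subsection{Bayesian Privacy Leakage}

The protected leakage, unprotected leakage and weighted distortion of client $k$ are
\[
\epsilon_{p,k}=\sqrt{\JS(F_k^{\cA}\|F_k^{\cB})},\qquad
C_{1,k}=\sqrt{\JS(F_k^{\cO}\|F_k^{\cB})},\qquad
x_k=C_2\cdot\TV(P_k^{\cO}\|P_k^{\cS}).
\]
The system quantities $\epsilon_p$, $C_1$ and $\bar x$ are their averages over $k$. Throughout, $(\epsilon,a,x)$ stands for either $(\epsilon_{p,k},C_{1,k},x_k)$ or $(\epsilon_p,C_1,\bar x)$, so each bound covers both levels.

\section{Bounds for Privacy Leakage}

All our bounds follow from one estimate.

\begin{thm}[The Change in Privacy Leakage]\label{thm:main}
For every protection mechanism,
\[
|\epsilon-a|\le\frac{x}{\sqrt{1+e^{\xi}}}\le\frac{x}{\sqrt2}.
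\]
\end{thm}

The complete proof is in Appendix~\ref{app:main}. It writes each leakage as the $L^2$ norm, under the prior, of one fixed function of a likelihood ratio. That function is Lipschitz on the relevant interval, and the two likelihood ratios are uniformly close.

\begin{thm}[The Corrected Upper Bound]\label{thm:branches}
Let $\alpha=2-\sqrt2$ and $\beta=4/(6-\sqrt2)$.
\begin{enumerate}
\item[(i)] If $x\le\alpha a$, then $\epsilon\le2a-x$.
\item[(ii)] If $x\ge\beta a$, then $\epsilon\le3x-a$. In particular, \eqref{eq:second} holds.
\item[(iii)] If $\xi\ge\log8$, then \eqref{eq:max} holds with no restriction on $x$ and $a$.
\item[(iv)] In all cases, $\epsilon\le\max\{2a-x,\;(1+\sqrt2)x\}$.
\end{enumerate}
\end{thm}

Each part takes one line; see Appendix~\ref{app:branches}.

\rmk All of \eqref{eq:max}--\eqref{eq:second} hold under the extra hypothesis $\epsilon\le a$, because each right-hand side is at least $a$ on its range. This hypothesis appears in neither the statement nor the proof in~\cite{meta}. Nor does it follow from data processing: both mechanisms in the next section act on the parameter alone, and both give $\epsilon>a$.

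\section{Sharpness for Specific Protection Mechanisms}\label{sec:sharp}

We take $K=1$, so that the client and system statements coincide, and drop the index $k$. The prior is uniform on $[-1,1]$, and
\begin{equation}\label{eq:kernel}
f_{D|W}(d|w)=\tfrac12\big(1+\theta\,\psi(w)\sgn d\big),\qquad 0<\theta<1.
\end{equation}
The function $\psi$ takes two values, one equal to $1$ and the other in $[-1,0)$. This is a genuine Bayesian posterior: if the attacker's model gives $W$ a distribution with $\E\psi(W)=0$, then the marginal of $D$ is the stated prior. In both examples all beliefs have densities, and $P^{\cO}$ and $P^{\cS}$ have the same support.

\subsection{Dropout Mechanism}

Let the parameter equal $1$ with probability $1/4$ and $0$ otherwise. The mechanism independently replaces it by $0$ with probability $q\in(0,1)$. Set $\psi(0)=1$ and $\psi(1)=-1$.

\begin{thm}[Optimality of the Ranges]\label{thm:sharp}
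The dropout mechanism has the following properties.
\begin{enumerate}
\item[(i)] For $\theta=1/100$ and $q=1/2$, we have $x<a$ and
\[
\max\{2a-x,\;3x-a\}<0.00232<0.00262<\epsilon.
\]
\item[(ii)] For every $\rho\in(0,1]$ and $\theta\in(0,1)$, some $q$ gives $x=\rho a>0$. With this choice $\epsilon>a$, and $\epsilon/a\to1+\rho/\sqrt2$ as $\theta\to0$.
\item[(iii)] Assertion \eqref{eq:first} has a counterexample at every ratio $x/a\in(\alpha,1]$, and \eqref{eq:max} has one at every ratio in $(\alpha,\beta)$. Assertion \eqref{eq:first} also has a counterexample for every $\xi>0$. The constant $1/\sqrt2$ in Theorem~\ref{thm:main} cannot be lowered.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:dropout}.

\subsection{Randomization Mechanism}

The failure is not special to discrete parameters. Let $P^{\cO}=\mathcal N(0,1)$ and add independent Gaussian noise, so that $P^{\cS}=\mathcal N(0,1+\sigma^2)$.

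\begin{thm}[Failure under Gaussian Noise]\label{thm:gauss}
For every sufficiently small $\sigma>0$, there is a posterior of the form \eqref{eq:kernel} for which both \eqref{eq:max} and \eqref{eq:first} fail.
\end{thm}

The proof is in Appendix~\ref{app:gauss}.

\section{Discussion}

In our examples the attacker's model of $W$ differs from $P^{\cO}$. This is so in every instance with $a>0$, since averaging an exact posterior over its own marginal returns the prior. Requiring the two to agree would force $a=0$. The printed theorem would then follow from Theorem~\ref{thm:main}, but the regime of large $a$ on which~\cite{meta} concentrates would be empty.

The meta-learning algorithm of~\cite{meta} works in the regime $\bar x\le C_1$ and replaces $\epsilon_p$ by the surrogate $2C_1-\bar x$. Our results concern what this surrogate certifies, and leave the task of optimizing it unchanged. It is a valid upper bound when $\bar x\le\alpha C_1$. Beyond that range it can accept a mechanism that violates the privacy budget, as Theorem~\ref{thm:sharp}(i) shows for the budget $0.0025$. Moreover, the surrogate is at least $C_1$ throughout the regime, so any budget it accepts there is already met without protection.

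\section{Conclusion}

A one-variable Lipschitz estimate replaces both outside results used for the privacy leakage bound of~\cite{meta}, and improves the constant they give from $1$ to the optimal $1/\sqrt2$. It proves each assertion of that bound at every ratio $x/a$ at which the assertion is valid. At the remaining ratios, a two-point parameter refutes it.

\appendix

\section{Analysis for Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix a client $k$, and put $b=e^\xi$ and $\tau=\TV(P_k^{\cO}\|P_k^{\cS})$. Let $u$ and $v$ be the densities of $F_k^{\cA}$ and $F_k^{\cO}$ with respect to the prior. Then $u(d)$ and $v(d)$ are the means, under $P_k^{\cS}$ and $P_k^{\cO}$, of the same function $w\mapsto f_{D_k|W_k}(d|w)/f_{D_k}(d)$, whose values lie in $[1/b,b]$. Hence
\begin{equation}\label{eq:pointwise}
u,v\in[1/b,b]\qquad\text{and}\qquad|u-v|\le(b-1/b)\,\tau .
\end{equation}
Let $\|\cdot\|_2$ be the norm of $L^2(F_k^{\cB})$. By the definition of $\JS$,
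\[
\epsilon_{p,k}=\big\|\sqrt{\phi(u)}\big\|_2,\qquad
C_{1,k}=\big\|\sqrt{\phi(v)}\big\|_2,\qquad\text{where}\quad
\phi(r)=\frac r2\log\frac{2r}{1+r}+\frac12\log\frac2{1+r}.
\]
We have $\phi(1)=\phi'(1)=0$ and $\phi''(r)=\frac1{2r(1+r)}$. Thus $\phi'(r)$ has the sign of $r-1$, and $0<\phi''\le2L^2$ on $[1/b,b]$, where $L=\frac b{2\sqrt{1+b}}$. On this interval, therefore,
\[
\phi'(r)^2=2\int_1^r\phi'\phi''\le4L^2\int_1^r\phi'=4L^2\phi(r).
\]
So $|(\sqrt\phi)'|\le L$ for $r\ne1$, and the continuous function $\sqrt\phi$ is $L$-Lipschitz on $[1/b,b]$. By the triangle inequality in $L^2$ and \eqref{eq:pointwise},
\begin{equation}\label{eq:chain}
|\epsilon_{p,k}-C_{1,k}|\le\big\|\sqrt{\phi(u)}-\sqrt{\phi(v)}\big\|_2\le L\|u-v\|_2
\le L\,(b-1/b)\,\tau=\frac{C_2\tau}{\sqrt{1+b}}.
\end{equation}
Averaging over $k$ gives the system bound, and $b\ge1$ gives the second inequality of the theorem.
\end{proof}

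\section{Analysis for Theorem~\ref{thm:branches}}\label{app:branches}

\begin{proof}
Theorem~\ref{thm:main} gives $\epsilon\le a+x/\sqrt2$. When $e^\xi\ge8$, it gives $\epsilon\le a+x/3$.
\begin{enumerate}
\item[(i)] The inequality $a+x/\sqrt2\le2a-x$ is equivalent to $x\le\alpha a$.
\item[(ii)] The inequality $a+x/\sqrt2\le3x-a$ is equivalent to $x\ge\beta a$, and $\beta<1$.
\item[(iii)] We have $a+x/3=\frac23(2a-x)+\frac13(3x-a)\le\max\{2a-x,\,3x-a\}$.
\item[(iv)] We have $a+x/\sqrt2=\frac12(2a-x)+\frac12(1+\sqrt2)x\le\max\{2a-x,\,(1+\sqrt2)x\}$.\qedhere
\end{enumerate}
\end{proof}

\rmk The threshold $\log8$ can be lowered. The function $f_{D_k|W_k}(\cdot|w)/f_{D_k}-1/b$ is nonnegative and has prior mean $1-1/b$. Integrating it against $P_k^{\cS}-P_k^{\cO}$ gives $\|u-v\|_1\le2(1-1/b)\tau$. Using $\|u-v\|_2^2\le\|u-v\|_1\|u-v\|_\infty$ in \eqref{eq:chain} then gives $|\epsilon-a|\le\sqrt2\,x/(1+e^\xi)$. Hence \eqref{eq:max} holds whenever $e^\xi\ge3\sqrt2-1$. We do not claim that this threshold is optimal.

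\section{Analysis for Dropout Mechanism}\label{app:dropout}

We first compute the constants for any posterior of the form \eqref{eq:kernel}. The extreme ratios of posterior to prior are $1\pm\theta$, so
\begin{equation}\label{eq:c2}
e^\xi=\frac1{1-\theta},\qquad
C_2=\frac{\theta(2-\theta)}{2(1-\theta)^2}\ge\frac\theta{1-\theta},\qquad
\lim_{\theta\to0}\frac{C_2}\theta=1.
\end{equation}
If the released parameter satisfies $\E\psi(W)=s\in[0,1]$, the averaged belief has density $1+\theta s\sgn d$ with respect to the prior. The leakage is then $h(\theta s)$, where
\[
h(z)^2=\tfrac12\big(\phi(1+z)+\phi(1-z)\big),\qquad h\ge0.
\]
Since $\phi'(r)$ has the sign of $r-1$, the function $h$ is strictly increasing on $[0,1)$. For $0\le z\le\theta$, Taylor's theorem gives $\phi(1\pm z)=z^2/(4r_\pm(1+r_\pm))$ with $|r_\pm-1|\le\theta$. Each denominator lies between $8(1-\theta)^2$ and $8(1+\theta)^2$, so
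\begin{equation}\label{eq:h}
\frac z{\sqrt8\,(1+\theta)}\le h(z)\le\frac z{\sqrt8\,(1-\theta)}\qquad(0\le z\le\theta).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The probability of the value $1$ falls from $1/4$ to $(1-q)/4$. Hence the total variation distance is $q/4$, and the mean of $\psi$ rises from $1/2$ to $(1+q)/2$. That is,
\[
a=h(\theta/2),\qquad\epsilon=h\big(\theta(1+q)/2\big),\qquad x=C_2\,q/4.
\]

(i) Here $C_2=199/19602$. By \eqref{eq:h},
\[
0.00175<a<0.00179,\qquad0.00126<x<0.00127,\qquad\epsilon>0.00262.
\]
Thus $x<a$, $2a-x<0.00232$ and $3x-a<0.00206$.

(ii) Take $q=4\rho a/C_2$, so that $x=\rho a$. By \eqref{eq:c2} and \eqref{eq:h}, we have $0<q\le\rho/\sqrt2<1$, and $q\to\rho/\sqrt2$ as $\theta\to0$. Monotonicity of $h$ gives $\epsilon>a$, and \eqref{eq:h} gives $\epsilon/a\to1+\rho/\sqrt2$.

(iii) The limit $1+\rho/\sqrt2$ exceeds $2-\rho$ exactly when $\rho>\alpha$, and exceeds $3\rho-1$ exactly when $\rho<\beta$. Taking $\theta$ small in (ii) gives counterexamples at the stated ratios. For a prescribed $\xi>0$, take $\theta=1-e^{-\xi}$ and $\rho=1$; then $\epsilon>a=2a-x$. Finally, (ii) gives $(\epsilon-a)/x\to1/\sqrt2$.
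\end{proof}

\rmk Measuring $\JS$ in bits does not restore the printed theorem. It multiplies $a$ and $\epsilon$ by $c=(\log2)^{-1/2}\in(1,1.21)$. In example (i) we have $c(2a-\epsilon)<1.21\cdot0.00096<x$ and $3x<c(a+\epsilon)$, so \eqref{eq:max} and \eqref{eq:first} still fail.

\section{Analysis for Randomization Mechanism}\label{app:gauss}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The density of $P^{\cS}$ exceeds that of $P^{\cO}$ exactly on
\[
B=\big\{w:\ w^2>(1+\sigma^{-2})\log(1+\sigma^2)\big\}.
\]
Put $p=P^{\cO}(B)$ and $\tau=\TV(P^{\cO}\|P^{\cS})>0$, so that $P^{\cS}(B)=p+\tau$. As $\sigma\to0$, we have $\tau\to0$ and $p\to P^{\cO}(|w|>1)=0.317\ldots$. Hence for every sufficiently small $\sigma$,
\[
\eta=\frac{p-4\tau}{1-p}\in\Big(\frac25,\,1\Big).
\]
Fix such a $\sigma$. Let $\psi=1$ on $B$ and $\psi=-\eta$ elsewhere. The mean of $\psi$ is $4\tau$ under $P^{\cO}$ and $(5+\eta)\tau$ under $P^{\cS}$. By \eqref{eq:c2} and \eqref{eq:h}, as $\theta\to0$,
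\[
\frac xa=\frac{C_2\tau}{h(4\theta\tau)}\to\frac1{\sqrt2},\qquad
\frac\epsilon a=\frac{h((5+\eta)\theta\tau)}{h(4\theta\tau)}\to\frac{5+\eta}4>1.35.
\]
Since $1/\sqrt2<1$ and $\max\{2-1/\sqrt2,\;3/\sqrt2-1\}<1.30$, both \eqref{eq:max} and \eqref{eq:first} fail for small $\theta$.
\end{proof}

\end{document}
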